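# Recovering Layer-Wise Client Relationships in Deep Random Affine Networks: Exponentially Many Personalized Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Layer-wise Personalized Federated Learning (pFL) rests on the premise that a client should collaborate with different peers in different layers. We ask whether these relationships can be found efficiently from data alone. We study affine networks of depth $L$ and width $d$ in which each layer has $k\ge3$ unknown modules with independent Gaussian weights and biases. Each client follows a hidden, uniformly random path through the modules. It holds one input–output pair, with Gaussian input and Gaussian noise of level $\sigma$. Suppose that $d$ is at least a fixed polynomial in $k$, $L$, $\sigma$ and the inverse bias scale. We give a polynomial-time algorithm that, from $\mathrm{poly}(d)$ clients and with high probability, determines exactly which clients share which layers and learns all $k^L$ personalized models. The proof shows that estimation errors in upper layers act on lower layers only as a change of basis, so they do not compound with depth. With $N$ clients, where $N$ lies between a polynomial and a stretched exponential in $d$, one further step gives mean squared error $\sigma^2p/N$ plus a lower-order term. Here $p$ is the number of module parameters. If learning parity with noise is hard, no such algorithm exists for arbitrary modules.

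**Index Terms**—Federated Learning, Personalization, Layer-Wise Sharing, Compositional Generalization, Spectral Methods.

## 1 Introduction

A client with little data can obtain an accurate personalized model only by using the data of related clients. Layer-wise pFL lets this relation change from layer to layer. Zhi *et al.* [1] describe it by a *relationship cube*, which has one entry for each pair of clients and each layer. The potential gain is exponential. If each of $L$ layers comes in $k$ versions, then $kL$ modules generate $k^L$ models, and clients can help each other even when no two have the same model.

The analysis in [1] concerns the convergence of an alternating method. It does not say whether the resulting cube is the true one, or whether any efficient method can realize this gain. Three obstacles arise even with linear activations.

First, the federation is a mixture with $k^L$ components, so methods that cluster whole models need exponentially many clients. Averaging over the other layers does not isolate a middle layer either, because each averaged random layer shrinks the signal by a factor of about $\sqrt k$.

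Second, the layers are not identifiable from a client's own data. An invertible matrix and its inverse can be inserted between adjacent layers without changing the model. Comparing locally trained layers therefore need not reveal anything.

Finally, removing layers one at a time is unstable. A product of square Gaussian matrices has a condition number exponential in its length, and even a constant error amplification per layer is too much.

This paper overcomes these obstacles for random affine networks of polynomial width, with $k\ge3$, uniformly random paths, and Gaussian inputs and noise. The contributions are as follows.

- We recover the relationship cube exactly and learn all $k^L$ models, from polynomially many clients with one sample each, in polynomial time (Theorem 1). The algorithm receives no paths, intermediate activations or warm start.
- We refine the estimate to mean squared error $\sigma^2p/N$ plus a lower-order term, where $p=kLd(d+1)$ (Theorem 2). The leading term is within a factor $k/(k-1)$ of the Cramér–Rao bound with all paths revealed.
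- We show that averaging other clients' whole models gives almost no benefit in this setting. We also show that, under the hardness of learning parity with noise, arbitrary modules cannot be learned efficiently (Propositions 1 and 2).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the recovery method and Section 5 its refinement. Section 6 gives the two limitations, and Section 7 concludes. The proofs are in Appendices A–E.

## 2 Related Works

### 2.1 Personalized Federated Learning

Layer-wise aggregation weights are learned by a hypernetwork in [2] and by alternating gradient steps in [1]. Neither work proves that true relationships are recovered. Recovery guarantees are known for clustered federated learning and mixed regression [3]–[5], but their cost grows at least linearly with the number of distinct models. Efficient algorithms are also known for a single linear representation shared by all clients [6].

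### 2.2 Modular and Compositional Learning

The closest formulation is the multipath model of Li and Oymak [7], in which each task selects one module per layer. They bound the risk of an empirical risk minimizer over modules and paths, but give no efficient algorithm for finding it. Abedsoltan *et al.* [8] generalize to exponentially many compositions when the intermediate outputs are observed. Schug *et al.* [9] study identifiability when modules are combined linearly. Angluin and Chen [10] learn random automata from final states, with the input words visible. In our problem the words, which are the paths, are hidden.

### 2.3 Deep Latent-Variable Models and Spectral Methods

Our outputs follow a deep Gaussian mixture in the sense of [11]. General mixture algorithms [12], [13] have a cost at least polynomial in the number of components. Exponentially many components are handled in [14] for a single linear layer. Provable methods for deep models cover sparse random threshold networks [15], random hierarchy models with a sample size exponential in the depth [16], and hierarchies of observed labels [17]. To our knowledge, no earlier algorithm learns dense modules with hidden paths in time polynomial in the depth.

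We borrow the idea of learning operators up to a change of basis from spectral learning of hidden Markov models [18]. Our orthonormal factors and telescoping argument follow tensor-train decomposition and sketching [19], [20]. Those methods observe the sequence of symbols. The new steps here are recovering the hidden symbols from one sample, aligning them without a common basis, and proving conditioning bounds that are polynomial in the depth.

## 3 System Architecture and Preliminary

### 3.1 System Architecture

Layer $l\in[L]$ has $k$ modules $(A^l_a,b^l_a)\in\mathbb R^{d\times d}\times\mathbb R^d$, indexed by *labels* $a\in[k]$. A *path* $z=(z^1,\dots,z^L)\in[k]^L$ defines the model
$$h_0=x,\qquad h_l=A^l_{z^l}h_{l-1}+b^l_{z^l},\qquad f_z(x)=h_L. \tag{1}$$
Client $i\in[N]$ has a uniformly random path $z_i$ and one sample
$$(x_i,y_i),\qquad y_i=f_{z_i}(x_i)+\sigma\xi_i,\qquad x_i,\xi_i\sim\mathcal N(0,I_d).$$
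All paths, inputs and noise vectors are independent of each other and of the modules. Nobody observes the paths or the modules.

Each client uploads its sample and downloads one affine map. We study statistical and computational feasibility and make no privacy claim. Running time counts real arithmetic operations and singular value decompositions.

### 3.2 The Preliminary

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\lambda_r$ the $r$-th largest eigenvalue. Unless stated otherwise, expectations are taken with the modules fixed.

A *word on* $(t,s]$ is a choice of labels for layers $s,s-1,\dots,t+1$. Define
$$S_{s,t}(z)=A^s_{z^s}\cdots A^{t+1}_{z^{t+1}},\qquad P_l=S_{L,l},\qquad Q_l=P_l^\top P_l,$$
with $S_{t,t}=I$. Also define
$$H_l=\mathbb E_zQ_l,\qquad H_l^a=\mathbb E_z\big[Q_l\,\mathbf 1\{z^{l+1}\ne a\}\big].$$

Let $m_l=\mathbb Eh_l$. With bars denoting averages over the $k$ labels, put
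$$e^l_a=\mathbb E[h_l\mid z^l=a]-m_l=(A^l_a-\bar A^l)m_{l-1}+b^l_a-\bar b^l .$$
Then $h_l-m_l=A^l_{z^l}(h_{l-1}-m_{l-1})+e^l_{z^l}$, and hence
$$h_s=m_s+\sum_{t=1}^sS_{s,t}(z)e^t_{z^t}+S_{s,0}(z)x. \tag{2}$$

Finally, set $V_t=[e^t_1,\dots,e^t_k]$ for $t\ge1$ and $V_0=I_d$, and define
$$\Gamma_{s,t}=\sum_{u\text{ on }(t,s]}S_{s,t}(u)V_tV_t^\top S_{s,t}(u)^\top .$$

## 4 Layer-Wise Relationship Recovery Method

The method runs in stages $l=L,\dots,0$, each with a fresh batch of $n=\lfloor N/(L+1)\rfloor$ clients. A stage examines a window of about
$$w=\lceil\log_kd\rceil+1$$
layers, which contains only polynomially many words. The server knows $k$, $L$ and the standard deviation $\beta$ of the bias entries.

### 4.1 Relationship Cube and Agreement Score

The true relationship cube is $r^l_{ij}=\mathbf 1\{z_i^l=z_j^l\}$. Let $\alpha_l(i,j)$ be the number of consecutive layers $l,l-1,\dots$ on which clients $i$ and $j$ agree.

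Call a pair $i\ne j$ *eligible at layer $l$* if $l=L$ or $z_i^{l+1}\ne z_j^{l+1}$. For such a pair, let $G=(H_l^a)^{-1}$ with $a=z_i^{l+1}$, or $G=I$ if $l=L$. The *score* is
$$\kappa_l(i,j)=\frac{y_i^\top P_l(z_i)\,G\,P_l(z_j)^\top y_j}{\beta^2\operatorname{tr}\big(P_l(z_j)\,G\,P_l(z_j)^\top\big)}. \tag{3}$$

We will show that rounding $\kappa_l$ gives $\alpha_l$. Each bias in the agreeing run contributes about one to the score. Other shared biases contribute almost nothing, because they pass through different random matrices.

The score is unchanged if $P_l$ is replaced by $P_lT$ throughout, including in $G$, for a fixed invertible $T$. The server therefore needs $P_l$ only up to a change of basis.

### 4.2 Probing the Lower Layers

At the start of stage $l$, the server has the labels above layer $l$. For $t>l$ it also has matrices $B^t_a$ with $\frac1k\sum_a(B^t_a)^\top B^t_a=I$. Put
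$$U_l(z)=B^L_{z^L}\cdots B^{l+1}_{z^{l+1}},\qquad K_l=\mathbb E_z[U_l^\top P_l],\qquad g_i=U_l(z_i)^\top y_i .$$
Thus $U_L=K_L=I$ and $\mathbb E_zU_l^\top U_l=I$. The matrix $K_l$ is unknown to the server.

The computed score $\hat\kappa_l$ is (3) with $U_l$ in place of $P_l$. For $l<L$, its matrix $G$ is $(I-(B^{l+1}_a)^\top B^{l+1}_a/k)^{-1}$.

The labels above $l$ are independent of $h_l$, so (2) gives
$$\mathbb E[g\mid z^1,\dots,z^l,x]=\mathbb Eg+K_l(h_l-m_l). \tag{4}$$
This identity is exact, however inaccurate $U_l$ may be. Earlier errors change only the matrix $K_l$ through which $h_l$ is seen.

For a word $u$ on $(t,l]$, define the *probe*
$$Y(u)=K_lS_{l,t}(u)V_t .$$
By (2) and (4), for $t\ge1$ its $c$-th column is $\mathbb E[g\mid u,z^t=c]-\mathbb E[g\mid u]$. For $t=0$ it equals $\mathbb E[gx^\top\mid u]$. We estimate a conditional expectation given a word of length $j$ by $k^j/n$ times the sum over the batch members with that word. This gives the estimates $\hat Y(u)$.

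### 4.3 Alignment and Layer Update

Fix $l\ge1$ and write
$$s=l-1,\qquad t_1=\max(s-w,0),\qquad t_2=\max(s-w-1,0),\qquad J_a=K_lA^l_a .$$
The scores arrange the batch in a tree whose nodes are words starting at layer $l$. The tree has one branch for each label $a$ of layer $l$. It does not show which nodes in different branches carry the same lower labels.

**Alignment.** For $t_2<t\le s$ and $u$ on $(t,s]$, define the *fingerprint*
$$\varphi_s(u,c)=\big\|\Gamma_{s,t_2}^{-1/2}S_{s,t}(u)e^t_c\big\|^2 .$$
If $v$ is the column of $Y(au)$ belonging to child $c$, and $J_a$ is invertible, then
$$\varphi_s(u,c)=v^\top\Big(\sum_{u'\text{ on }(t_2,s]}Y(au')Y(au')^\top\Big)^{-1}v, \tag{5}$$
because the sum equals $J_a\Gamma_{s,t_2}J_a^\top$. The right side can be evaluated within branch $a$ without knowing the lower labels. The left side does not depend on $a$. Sorting siblings by fingerprint therefore orders all branches in the same way.

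**Layer Update.** Concatenate the probes $Y(au)$, for $u$ on $(t_1,s]$, in this common order. When $t_1\ge1$, order the columns of each probe by fingerprint as well. The result is
$$Y_a=J_aZ,\qquad ZZ^\top=\Gamma_{s,t_1}, \tag{6}$$
with the same $Z$ for every $a$. Stack the estimates $\hat Y_a/\sqrt k$ vertically. Let $\mathbf B\in\mathbb R^{kd\times d}$ contain the top $d$ left singular vectors of this stack, and define $B^l_a/\sqrt k$ to be its $a$-th block.

### 4.4 Recovery Procedures

**Algorithm 1** Layer-wise relationship recovery

1. Split the clients into batches $L,\dots,0$ of size $n$.
2. For $l=L,\dots,1$:
   - (a) Compute and round $\hat\kappa_l$ for the eligible pairs in batch $l$. For $1\le j\le l+1-\max(t_2,1)$, join the pairs with rounded score at least $j$. The connected components are the tree nodes of depth $j$.
   - (b) Name the depth-one nodes $1,\dots,k$. Give each client outside the batch the layer-$l$ label of an eligible batch member with whom its rounded score is positive.
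   - (c) Estimate the probes for the words on $(t,l]$, $t_2\le t\le l$. Let $\hat e^l_a$ be the columns of $\hat Y(\emptyset)$.
   - (d) Sort siblings by (5), using the estimated probes, and compute $B^l_1,\dots,B^l_k$.
3. From batch $0$, compute the empirical means $\hat K_0$ of $gx^\top$ and $\hat m$ of $y$.
4. Return the labels $\hat z_i$ and the models
$$\hat f_z(x)=\hat m+\sum_{l=1}^LU_l(z)\hat e^l_{z^l}+U_0(z)\hat K_0x. \tag{7}$$

The algorithm reports failure if a tree is not a complete $k$-ary tree or a required operation is undefined. Formula (7) is again an affine network with $k$ modules per layer.

### 4.5 Recovery Analysis

**Assumption 1 (random modules).** We have $k\ge3$. The weight entries are $\mathcal N(0,1/d)$, the bias entries are $\mathcal N(0,\beta^2)$ with $0<\beta\le1$, and all entries are independent.

**Assumption 2 (polynomial width).** With $\Lambda=kL(1+\sigma)/\beta$, we have $d\ge\Lambda^{C_0}$ for a sufficiently large absolute constant $C_0$.

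**Theorem 1 (Recovery of the cube and of all models).** There is an absolute constant $C_1$ with the following property. Suppose Assumptions 1 and 2 hold and $d^{C_1}\le N\le\exp(d^{1/4})$. Algorithm 1 runs in time $\mathrm{poly}(N,d)$. With probability at least $1-1/d$ over the modules and the clients, there are permutations $\pi_1,\dots,\pi_L$ of $[k]$ such that:

(i) $\hat z_i^l=\pi_l(z_i^l)$ for every client $i$ and layer $l$. In particular, the relationship cube is recovered exactly.

(ii) For every $z\in[k]^L$ and every $x$, with $\pi(z)=(\pi_l(z^l))_l$,
$$\|\hat f_{\pi(z)}(x)-f_z(x)\|\le\sqrt{d^{C_1}/N}\,(1+\|x\|).$$

With the same probability, (i) also covers up to $\exp(d^{1/4})$ further clients that are labeled by step 2(b) and belong to no batch.

For example, when $k=3$ and $\beta=\sigma=1$, the theorem learns $3^L$ models with width, number of clients and time all polynomial in $L$. For large $L$, almost all of these models belong to no client in the federation. The assumptions also allow biases as small as $d^{-c}$ and noise as large as $d^c$, for a small constant $c>0$. The proof is in Appendices A–C.

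## 5 Refinement Method

The polynomial factor in Theorem 1 is large. Once the cube is known, a one-step correction in the style of Le Cam [21] removes it from the leading term.

Run Algorithm 1 on $N_0=\lceil N^{3/4}\rceil$ pilot clients, and label the remaining $n'=N-N_0$ clients as well. Let $\Phi(z,x)\in\mathbb R^{d\times p}$ be the Jacobian of network (7) with respect to its $p=kLd(d+1)$ module parameters. Put $\Sigma=\mathbb E_{z,x}\Phi^\top\Phi$, with pseudoinverse $\Sigma^+$, and return
$$\tilde f_z(x)=\hat f_z(x)+\Phi(z,x)\,\Sigma^+\frac1{n'}\sum_{i>N_0}\Phi(\hat z_i,x_i)^\top\big(y_i-\hat f_{\hat z_i}(x_i)\big). \tag{8}$$

**Theorem 2 (Parametric rate).** Suppose Assumptions 1 and 2 hold and $d^{2C_1}\le N\le\exp(d^{1/4})$. The estimator (8) is computable in time $\mathrm{poly}(N,d)$. There is an event $\mathcal E$ of probability at least $1-1/d$ on which all labels are correct up to permutations $\pi$, and
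$$\mathbb E\Big[\mathbf 1_{\mathcal E}\;\mathbb E_{z,x}\|\tilde f_{\pi(z)}(x)-f_z(x)\|^2\Big]\le\frac{\sigma^2p}{N}+\frac{d^{C_2}}{N^{5/4}} .$$
Here $C_2$ is an absolute constant, and the outer expectation is over the modules and the clients.

For comparison, an unbiased estimator that is given all paths has risk at least $(1-1/k)\sigma^2p/N$. Both claims are proved in Appendix D.

## 6 Limits of Whole-Model Aggregation and Worst-Case Recovery

All $N$ paths are distinct with probability at least $1-N^2/k^L$. In that case, even the exact end-to-end models of the other clients are of almost no use when averaged.

**Proposition 1 (Whole-model aggregation).** Under Assumptions 1 and 2, the following holds with probability at least $1-1/d$. For every path $z$ and every convex combination $M$ of the matrices $P_0(z')$, $z'\ne z$,
$$\|P_0(z)-M\|_F^2\ge(1-d^{-1/8})\|P_0(z)\|_F^2 .$$

Some assumption on the modules is also needed. Learning Parity with Noise (LPN) [22] asks for a random secret $s\in\mathbb F_2^L$, given pairs $(u,\langle u,s\rangle+\zeta)$ with $u$ uniform and $\zeta\sim\mathrm{Bernoulli}(1/4)$. The LPN assumption is that no polynomial-time algorithm succeeds with constant probability.

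**Proposition 2 (Arbitrary modules).** Assume LPN. Let $k=4$ and $\sigma=L$, and let $d$ and $N$ be any polynomials in $L$. No polynomial-time algorithm can, for every choice of orthogonal weights and zero biases, estimate all $P_0(z)$ to operator-norm error below $1$ with probability $2/3$. This holds even when the paths are given.

Both propositions are proved in Appendix E.

## 7 Conclusion

For random affine networks of polynomial width, layer-wise sharing has an exponential benefit that can be realized in polynomial time. One noisy sample per client determines the whole relationship cube, and polynomially many clients determine all $k^L$ models. The proof uses linear activations, nonzero random biases, $k\ge3$, and independent uniform labels. The exponents are large and have not been optimized. Nonlinear modules, bias-free Gaussian modules and correlated labels are left open.

## Appendix A: Properties of Random Modules

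All exponents written $O(1)$ are absolute and do not depend on $C_0$ or $C_1$. Since $\Lambda\ge3$, absolute constants are $\Lambda^{O(1)}$. We take $C_0$ so large that every factor $\Lambda^{O(1)}$ below is at most $d^{1/8}$.

An event holds *overwhelmingly* if it fails with probability $\exp(-\Omega(\sqrt d))$. We intersect only $\exp(O(d^{1/4}))$ such events, so union bounds over paths, layers and pairs of clients preserve this property.

We use two standard facts.

- An $m\times r$ matrix with independent $\mathcal N(0,1/d)$ entries, $m\ge r$, has least singular value at least $(\sqrt m-\sqrt r-\tau)/\sqrt d$ with probability at least $1-e^{-\tau^2/2}$ [23].
- For a standard Gaussian vector $\zeta$, the Hanson–Wright inequality [24] gives
$$\Pr\big(|\zeta^\top M\zeta-\operatorname{tr}M|>\tau\big)\le2\exp\big(-c\min(\tau^2/\|M\|_F^2,\ \tau/\|M\|)\big).$$

Consequently, if a weight matrix $A$ is independent of $(X,X')$, then overwhelmingly
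$$|\operatorname{tr}(AX)|\le d^{3/4}\|X\|,\qquad\Big|\operatorname{tr}(A^\top XAX')-\frac{\operatorname{tr}X\operatorname{tr}X'}d\Big|\le d^{3/4}\|X\|\|X'\|. \tag{9}$$
Indeed, the first trace is Gaussian with variance at most $\|X\|^2$. The second is a quadratic form in a standard Gaussian vector with matrix $(X'^\top\otimes X)/d$.

**Lemma 1 (Norms).** Let $\rho=25\sqrt L$. Overwhelmingly, for all paths and indices,
$$\|S_{s,t}\|\le\rho,\qquad|\operatorname{tr}Q_t-d|\le L\rho^2d^{3/4},\qquad\|b^t_a\|\le2\sqrt d,\qquad1\le\|V_t\|\le d .$$

*Proof.* The first bound uses the coordinate-block argument of [25]. For a fixed unit vector $v$, the quantity $\|S_{s,t}v\|^2$ is a product of at most $L$ independent $\chi_d^2/d$ variables. Each has $q$-th moment $\prod_{j<q}(1+2j/d)\le\exp(q^2/d)$. With $q=\lfloor d/(2L)\rfloor$, Markov's inequality gives
$$\Pr\big(\|S_{s,t}v\|^2>3\big)\le\exp(-q/2).$$

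Partition the coordinates into at most $40L$ blocks of size at most $d/(20L)$. The unit sphere of each block has a $\frac12$-net with at most $5^{d/(20L)}$ points. Except with probability $\exp(-\Omega(d/L))$, the restriction of $S_{s,t}$ to every block thus has norm at most $2\sqrt3$. Cauchy–Schwarz gives $\|S_{s,t}\|\le2\sqrt{120L}\le\rho$.

The trace bound follows by applying (9) with $X'=I$ once per layer. The bias bound is a chi-square tail bound. These give $\|e^t_a\|\le4L\rho\sqrt d$, and hence $\|V_t\|\le d$.

Given the lower layers, $e^t_1-e^t_2$ is a centered isotropic Gaussian vector with coordinate variance at least $2\beta^2$. Its squared norm is overwhelmingly at least $\beta^2d\ge4$, so $\|V_t\|\ge1$. ∎

**Lemma 2 (Rank growth).** Let $r_*=\lfloor3d/4\rfloor$. Let $X\succeq0$ be independent of the weight matrices $A_1,\dots,A_m$, where $m\ge2$, and put $X'=\sum_aA_aXA_a^\top$. Overwhelmingly, for all $r\in[d]$,
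$$\lambda_{\min(mr,r_*)}(X')\ge\lambda_r(X)/100,\qquad\lambda_d(X')\ge\lambda_{r_*}(X)/100 .$$
The same holds with the $A_a$ transposed.

*Proof.* Let $O$ contain the top $r$ eigenvectors of $X$. The matrix $W=[A_1O,\dots,A_mO]$ has independent $\mathcal N(0,1/d)$ entries, and $X'\succeq\lambda_r(X)WW^\top$. Its first $\min(mr,r_*)$ columns overwhelmingly have least singular value at least $1-\sqrt{3/4}-0.03>0.1$. When $r=r_*$, it has at least $4d/3$ columns, so its $d$-th singular value is overwhelmingly at least $\sqrt{4/3}-1-0.03>0.1$. ∎

The next lemma restarts this growth inside a short window, so the loss per layer is paid only logarithmically many times.

**Lemma 3 (Conditioning).** There are $\lambda=\Lambda^{-O(1)}\le1$ and $\mu=d^{-O(1)}$ such that overwhelmingly:

(a) $H_l\succeq H_l^a\succeq\lambda I$ for all $l<L$ and all $a$;

(b) $\mu I\preceq\Gamma_{s,t}\preceq d^{O(1)}I$ whenever $t=\max(s-w,0)$ or $t=\max(s-w-1,0)$.

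*Proof.* (a) We have $H_L=I$ and
$$H_l=\frac1k\sum_c(A^{l+1}_c)^\top H_{l+1}A^{l+1}_c,$$
where $H_{l+1}$ is independent of layer $l+1$. By Lemma 1, every $H_t$ has trace at least $d/2$ and norm at most $\rho^2$. Hence $\lambda_r(H_t)\ge1/4$ for $r=\lceil d/(4\rho^2)\rceil$.

Let $j=\lceil\log_k(4\rho^2)\rceil$, and apply the first bound of Lemma 2 from layer $\min(l+j,L)$ down to $l$. If the starting layer is $L$, start instead from $\lambda_{r_*}(I)=1$. This gives
$$\lambda_{r_*}(H_l)\ge(100k)^{-j}/4\ge\Lambda^{-O(1)}$$
for every $l$, since $100k\le k^6$ and $k^j\le4k\rho^2$. The matrix $H_l^a$ is the same sum with $c=a$ omitted. It has $k-1\ge2$ terms, so the second bound of Lemma 2 proves (a).

(b) We have $\Gamma_{s,t}=\sum_aA^s_a\Gamma_{s-1,t}(A^s_a)^\top$, and $\Gamma_{s-1,t}$ is independent of layer $s$. If $t\ge1$, start from $\lambda_1(\Gamma_{t,t})\ge1$. The controlled rank reaches $r_*$ within $w-1$ steps, and the last step raises it to $d$. If $t=0$, start from $\Gamma_{0,0}=I$.

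There are at most $w+1$ steps, so $\mu=100^{-(w+1)}\ge(k^3d)^{-5}$ works. The upper bound follows from Lemma 1 and $k^{w+1}\le k^3d$. ∎

## Appendix B: Scores and Fingerprints

**Lemma 4 (Scores).** Overwhelmingly, $|\kappa_l(i,j)-\alpha_l(i,j)|\le1/4$ for all $l\in[L]$ and all eligible pairs.

*Proof.* Fix the paths $z=z_i$ and $z'=z_j$, and use primes for client $j$. Write $\approx$ for equality up to $\Lambda^{O(1)}d^{3/4}$. We have
$$y_i=\sum_{t=1}^LP_tb^t_{z^t}+P_0x_i+\sigma\xi_i .$$
Given the weights, the numerator of (3) is a quadratic form in the standardized biases, inputs and noise. Its matrix has rank at most $d$ and, by Lemmas 1 and 3, norm $\Lambda^{O(1)}$. By Hanson–Wright, overwhelmingly
$$\text{numerator}\approx\beta^2\sum_{t:\,z^t=z'^t}T_t,\qquad T_t=\operatorname{tr}\big(P_t^\top P_l\,G\,P_l'^\top P_t'\big).$$
When $l<L$, write $A=A^{l+1}_{z^{l+1}}$. Neither $G$ nor the path $z'$ involves $A$. There are three cases.

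1. *$t>l$.* The matrix $A$ occurs exactly once in $T_t$, inside $P_l$. The first bound of (9) gives $T_t\approx0$.

2. *$t\le l$, and the paths differ somewhere on $(t,l]$.* Here $T_t=\operatorname{tr}(S_{l,t}^\top XS'_{l,t})$ with $X=Q_lGQ_l'$, which depends only on layers above $l$. The weight matrix of client $i$ in a differing layer occurs exactly once, so again $T_t\approx0$.

3. *$t\le l$, and the paths agree on $(t,l]$.* Apply the second bound of (9) with $X'=I$ to layers $t+1,\dots,l$ in turn. This gives $T_t\approx\operatorname{tr}X$. If $l<L$, one more application and Lemma 1 give
$$\operatorname{tr}X=\operatorname{tr}(A^\top Q_{l+1}A\,GQ_l')\approx\frac{\operatorname{tr}Q_{l+1}}d\operatorname{tr}(GQ'_l)\approx\operatorname{tr}(GQ_l').$$
If $l=L$, then $X=GQ'_l=I$ and the same conclusion is immediate.

Exactly $\alpha_l(i,j)$ terms of the sum fall in the third case. The denominator of (3) is $\beta^2\operatorname{tr}(GQ_l')$, which is at least $\beta^2d/(2\rho^2)$ because $G\succeq I/\rho^2$. The error in the ratio is therefore at most $\Lambda^{O(1)}d^{-1/4}\le1/4$. ∎

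**Lemma 5 (Fingerprints).** With probability $1-O(d^{-2})$, every weight matrix has least singular value at least $d^{-5}$, and
$$|\varphi_s(u,c)-\varphi_s(u,c')|\ge d^{-O(1)}$$
for all $s$ and $u$ as in Section 4.3 and all $c\ne c'$.

*Proof.* The distance from one column of a weight matrix $A$ to the span of the others is distributed as $|\mathcal N(0,1/d)|$. All $kLd$ such distances exceed $d^{-4}$, except with probability $d^{-2}$. The rows of $A^{-1}$ have norms equal to the reciprocals of these distances, so $\|A^{-1}\|\le d^{4.5}$.

Now fix $s$, a word $u$ on $(t,s]$ with $t>t_2$, and $c\ne c'$. Put
$$M=S_{s,t}(u)^\top\Gamma_{s,t_2}^{-1}S_{s,t}(u).$$
This matrix does not depend on $b^t_c$, because $\Gamma_{s,t_2}$ involves no bias above layer $t_2$. Extend $u$ to a path. Lemma 1 gives $\|S_{s,t}\|\ge\|P_t\|/\|P_s\|\ge1/(2\rho)$. With Lemma 3(b), we get $\|M\|\ge d^{-O(1)}$ overwhelmingly.

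Let $v$ be a top unit eigenvector of $M$. Condition on all module randomness except the standard Gaussian variable $\gamma=\langle b^t_c,v\rangle/\beta$. The vectors $e^t_c$ and $e^t_{c'}$ are affine in $\gamma$, with slopes $(1-1/k)\beta v$ and $-\beta v/k$. The difference of the two fingerprints is therefore a quadratic polynomial in $\gamma$ with leading coefficient
$$a_2=(1-2/k)\beta^2\|M\|\ge\beta^2\|M\|/3 .$$
Such a polynomial has absolute value at most $\tau$ on a set of length at most $3\sqrt{\tau/a_2}$, and the density of $\gamma$ is below one. There are $d^{O(1)}$ choices of $(s,u,c,c')$. A sufficiently small $\tau=d^{-O(1)}$ and a union bound finish the proof. ∎

## Appendix C: Proof of Theorem 1

Let $\mathcal G$ be the event on which the following hold:

- the conclusions of Lemmas 1, 3, 4 and 5;
- $\|y_i\|\le d$ for every client;
- for each $l\ge1$, batch $l$ contains every combination of labels for the layers in its tree, together with layer $l+1$ when $l<L$.

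There are at most $k^{w+4}\le d^2$ such combinations, and we may assume $n\ge d^3$. The last two conditions thus hold overwhelmingly, and $\Pr(\mathcal G)\ge1-O(d^{-2})$. This remains true when the further clients in the theorem are included. The event does not refer to the algorithm and is invariant under renaming labels. We rename the true labels to match the algorithm's names as they are chosen.

Define the local errors
$$D^t_a=K_tA^t_a-B^t_aK_{t-1}.$$
Step 3 fixes a sampling accuracy $\eta=d^{O(1)}/\sqrt N$ that is the same at every stage. Put
$$\delta=2\eta\sqrt{k/\mu},\qquad\varepsilon=4L\rho^2\delta/\sqrt\lambda .$$
For large $C_1$, these three numbers are smaller than any fixed inverse power of $d$ required below.

We show by downward induction that, at the start of stage $l$, all labels above $l$ are correct and
$$\|D^t_a\|\le\delta,\qquad\max_z\|U_t(z)\|\le4\rho/\sqrt\lambda\qquad(t>l,\ a\in[k]). \tag{10}$$
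This is vacuous for $l=L$.

**Step 1: the basis is well conditioned.** Since
$$U_tD^t_{z^t}S_{t-1,l}=U_tK_tS_{t,l}-U_{t-1}K_{t-1}S_{t-1,l},$$
summing over $t>l$ and using (10) gives
$$P_l-U_lK_l=\sum_{t>l}U_tD^t_{z^t}S_{t-1,l},\qquad\max_z\|P_l-U_lK_l\|\le\varepsilon. \tag{11}$$
For a unit vector $v$, we have $\|K_lv\|^2=\mathbb E_z\|U_lK_lv\|^2$ and $\lambda\le\mathbb E_z\|P_lv\|^2\le\rho^2$. As $\varepsilon\le\sqrt\lambda/2$, it follows that
$$\|K_l\|\le2\rho,\qquad\|K_l^{-1}\|\le2/\sqrt\lambda,\qquad\max_z\|U_l\|\le4\rho/\sqrt\lambda. \tag{12}$$

**Step 2: the tree and labels are correct.** Evaluating (3) with $P_lK_l^{-1}$ gives exactly $\kappa_l$, and $\|U_l-P_lK_l^{-1}\|\le2\varepsilon/\sqrt\lambda$. In that evaluation, the inverted matrix has least eigenvalue at least $\lambda/(4\rho^2)$, and the denominator is at least $\beta^2d/(2\rho^2)$. All factors have norm $d^{O(1)}$. Hence
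$$|\hat\kappa_l-\kappa_l|\le d^{O(1)}\varepsilon<1/4,$$
and by Lemma 4 the rounded score equals $\alpha_l$.

The graph at depth $j$ therefore joins only clients with the same word of length $j$. If $l=L$, each such class is a clique. If $l<L$, it is a complete multipartite graph whose parts are given by $z^{l+1}$, and on $\mathcal G$ all $k$ parts are nonempty. Each class is thus connected, and the tree is correct. Every client outside the batch has an eligible batch member with the same layer-$l$ label, so step 2(b) is correct too.

**Step 3: the probes are accurate.** Condition on the modules and on the batches above $l$, including their paths. These determine $U_l$, $K_l$ and the names of the labels above $l$. They also determine whether Lemma 1 and (12) hold. Batch $l$ is still an independent sample.

Suppose those bounds hold, and consider the probe estimates formed with the *true* labels. They are unbiased by (4). Since $\mathbb E\|g\|^2(1+\|x\|^2)\le d^{O(1)}$ and there are $d^{O(1)}$ words, their total squared Frobenius error has expectation at most $d^{O(1)}/N$. By Markov's inequality, this total is at most $\eta^2$ except with probability $d^{-3}$, for some $\eta=d^{O(1)}/\sqrt N$. The choice of $\eta$ uses only Lemma 1 and (12), so it does not depend on the stage.

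On $\mathcal G$, Step 2 shows that these are the estimates the algorithm computes, up to the order of siblings. The same argument covers $\hat K_0$ and $\hat m$ at stage $0$.

**Step 4: the branches are aligned.** By (12) and Lemmas 3 and 5,
$$J_a\Gamma_{s,t_2}J_a^\top\succeq d^{-O(1)}I .$$
The estimated fingerprints therefore have error at most $d^{O(1)}\eta$, which is less than half the gap in Lemma 5. So the children of $au$ are sorted in an order that does not depend on $a$. Induction on the length of $u$ gives a common order in all branches. When $t_1\ge1$ we have $t_2<t_1$, so the columns indexed by layer $t_1$ are aligned as well. This proves (6).

**Step 5: the new local error depends only on the current sampling error.** Let $\mathbf J$, $\mathbf Y$ and $\hat{\mathbf Y}$ be the vertical stacks of $J_a/\sqrt k$, $Y_a/\sqrt k$ and $\hat Y_a/\sqrt k$. The matrix $\mathbf Y=\mathbf JZ$ has rank at most $d$, and $\|\hat{\mathbf Y}-\mathbf Y\|\le\eta$. Hence every singular value of $\hat{\mathbf Y}$ after the $d$-th is at most $\eta$, and
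$$\|(I-\mathbf B\mathbf B^\top)\mathbf JZ\|\le2\eta .$$
Independence of $z^l$ from the higher labels gives the exact identity
$$K_{l-1}=\frac1k\sum_a(B^l_a)^\top K_lA^l_a=\mathbf B^\top\mathbf J .$$
The stack of the matrices $D^l_a/\sqrt k$ is therefore $(I-\mathbf B\mathbf B^\top)\mathbf J$. Since $ZZ^\top\succeq\mu I$,
$$\|D^l_a\|\le2\eta\sqrt{k/\mu}=\delta .$$
No earlier error appears in this bound. Together with (12) and Step 2, it completes the induction.

**Step 6: the output.** The total failure probability is at most $O(d^{-2})+(L+1)d^{-3}\le1/d$, and (i) has been shown. Each $\hat e^l_a$ is within $\eta$ of $K_le^l_a$. By (11) and (12),
$$\|U_l\hat e^l_a-P_le^l_a\|\le4\rho\eta/\sqrt\lambda+\varepsilon d .$$
The same bound holds for $\|U_0\hat K_0-P_0\|$, and $\|\hat m-m_L\|\le\eta$. Comparing (7) with (2) proves (ii) for large enough $C_1$.

Each stage computes at most $N^2$ scores and performs linear algebra on matrices of size $d^{O(1)}$. The running time is thus polynomial. ∎

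## Appendix D: Proof of Theorem 2

Let $\mathcal E$ be the success event of Appendix C for the pilot run, with all $N$ clients labeled. Network (7) has parameters $\hat\theta$ given by the weights $B^l_a$ and biases $\hat e^l_a$, with two exceptions. The first-layer weights are $B^1_a\hat K_0$, and $\hat m$ is added to the last-layer biases.

Define $\theta^*$ by the weights $K_lA^l_aK_{l-1}^{-1}$ and biases $K_le^l_a$, with first-layer weights $K_1A^1_a$ and with $m_L$ added to the last-layer biases. By (2), the network $\theta^*$ computes $f$. By (10) and (12),
$$\|\theta^*-\hat\theta\|\le\varepsilon_0=d^{O(1)}/\sqrt{N_0}.$$

Write $\tilde x=(x,1)$ and regard each affine module as a matrix of size $d+1$. By Lemma 1 and (12), all products of consecutive modules of $\theta^*$ have norm at most some $R=d^{O(1)}$. If the modules are perturbed by at most $\varepsilon_0$, the terms of order $j$ in such a product have total norm at most $R(LR\varepsilon_0)^j$. For large $C_1$, the corresponding products of $\hat\theta$ thus have norm at most $2R$. Expanding in the same way around $\hat\theta$ gives
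$$\|f-\hat f\|\le d^{O(1)}\varepsilon_0\|\tilde x\|,\qquad\|f-\hat f-\Phi(\theta^*-\hat\theta)\|\le d^{O(1)}\varepsilon_0^2\|\tilde x\|. \tag{13}$$

Condition on modules and pilot data for which (13) holds. Consider (8) formed with the true labels, which agrees with the actual estimator on $\mathcal E$. The mean of its correction term is the orthogonal projection of $f-\hat f$ onto the span of the columns of $\Phi$ in $L^2(z,x)$. By (13), its squared bias is at most $d^{O(1)}\varepsilon_0^4$.

Let $\omega=\operatorname{tr}(\Phi\Sigma^+\Phi^\top)$, so that $\mathbb E\omega=\operatorname{rank}\Sigma\le p$. The integrated variance is at most
$$\frac1{n'}\mathbb E\big[(y-\hat f)^\top\Phi\Sigma^+\Phi^\top(y-\hat f)\big]\le\frac{\sigma^2p+d^{O(1)}\varepsilon_0^2\,\mathbb E[\|\tilde x\|^2\omega]}{n'} .$$
For each path, $\omega$ is a positive semidefinite quadratic form in $\tilde x$. Since $\mathbb E[\|\tilde x\|^2\tilde x\tilde x^\top]\preceq(d+3)I$, we get $\mathbb E[\|\tilde x\|^2\omega]\le(d+3)p$. The risk is therefore at most
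$$\frac{\sigma^2p}{N-N_0}+\frac{d^{O(1)}}{N_0^2}\le\frac{\sigma^2p}N+\frac{d^{O(1)}}{N^{5/4}} .$$

It remains to compute $\Sigma$. Each column of $\Phi$ is a product of $L$ matrices applied to $\tilde x$, and the $l$-th matrix depends only on $z^l$. By independence, the expected Kronecker product of two such matrix products is a product of $L$ averages with $k$ terms each. Hence $\Sigma$ is computable in polynomial time. ∎

*The Cramér–Rao comparison.* Reveal all paths and freeze module $1$ of every layer, leaving $(1-1/k)p$ parameters. The path that uses module $a$ in layer $l$ and module $1$ elsewhere isolates the perturbation of that module. The modules are almost surely invertible, so the Gram matrix $\Sigma_*$ of the Jacobian in these parameters is nonsingular. The Fisher information is $N\Sigma_*/\sigma^2$. The Cramér–Rao bound on the integrated variance is therefore
$$\frac{\sigma^2}N\operatorname{tr}(\Sigma_*^{-1}\Sigma_*)=\Big(1-\frac1k\Big)\frac{\sigma^2p}N .$$

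## Appendix E: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $z\ne z'$, some weight matrix occurs exactly once in $\operatorname{tr}(P_0(z)^\top P_0(z'))$. By (9) and Lemma 1, all these traces overwhelmingly have absolute value at most $\rho^3d^{3/4}$. Hence
$$\|P_0(z)-M\|_F^2\ge\|P_0(z)\|_F^2-2\rho^3d^{3/4}.$$
The claim follows from $\|P_0(z)\|_F^2\ge d/2$ and $4\rho^3\le d^{1/8}$. ∎

*Proof of Proposition 2.* For a secret $s$, take
$$A^l_a=\operatorname{diag}\big((-1)^{as_l},1,\dots,1\big),\qquad a\in[4].$$
Given an LPN pair with vector $u$, choose $z$ uniformly subject to $z\equiv u\pmod2$. Only the first coordinates $(x,y)$ of the client's sample depend on the secret. They satisfy $y=\chi x+\sigma\xi$ with $\chi=(-1)^{\langle u,s\rangle}$.

Their density is $q\cdot(1+\chi\vartheta)$, where $q$ is the average of the densities for $\chi=\pm1$ and $\vartheta=\tanh(xy/\sigma^2)$. The LPN pair supplies a sign $\tau$ with $\mathbb E\tau=\chi/2$.

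Let $\vartheta'$ be $2\vartheta$ clipped to $[-1,1]$. Draw $(x,y)$ from $q$, keep the sign of $y$ with probability $(1+\tau\vartheta')/2$, and flip it otherwise. Since $q$ is even in $y$ and $\vartheta'$ is odd, the resulting density, averaged over $\tau$, is $q\cdot(1+\chi\vartheta'/2)$.

This equals the required density unless $|\vartheta|>1/2$, an event of probability $\exp(-\Omega(L))$ when $\sigma=L$. Thus $N$ clients can be simulated within total variation distance $N\exp(-\Omega(L))=o(1)$.

Finally, take a path whose only odd label is in layer $l$. An estimate of $P_0(z)$ with error below $1$ reveals $s_l$ through the sign of its first diagonal entry. The assumed algorithm would therefore solve LPN. ∎
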